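\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hx}{\hat{x}}

\begin{document}

\title{Learning Adaptive Sensing Procedures That Compete with Every Hierarchical Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signals that are tree-sparse in a known dictionary can be acquired by a top-down adaptive procedure whose sensing energy does not grow with the ambient dimension. Soni and Haupt proposed learning such a dictionary from training data, but their guarantees apply only after the right dictionary has been found. We prove a guarantee for learning and sensing together. We give a polynomial-time algorithm that takes samples from an arbitrary distribution on the unit ball and returns an adaptive sensing procedure. Its mean squared error satisfies an oracle inequality, with leading constant one, against top-down sensing in every hierarchical dictionary of a given size. The remainder has the optimal order in the sensing energy $R$. No generative model, independence or identifiability is assumed. For piecewise smooth images presented in an unknown basis, the learned procedure attains the minimax rate (up to a logarithmic factor in the plane), which is polynomially faster than the rate of any non-adaptive design. With quasi-polynomial training we also attain, up to logarithms, the known-dictionary error $k^2/R$ for every distribution of $k$-tree-sparse signals of bounded dynamic range, once $R$ exceeds a dimension-free threshold.
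\end{abstract}

\section{Introduction}

Compressed sensing (CS) seeks to acquire a signal $x\in\mathbb{R}^n$ from a small number of noisy projections
\begin{equation}\label{eq:model}
y_i=\phi_i^Tx+w_i,\qquad i=1,2,\dots,
\end{equation}
where the $w_i$ are iid $\mathcal{N}(0,1)$. Two resources are limited: the number of measurements, and the \emph{sensing energy} $\sum_i\|\phi_i\|^2$. A procedure has \emph{budget} $(m,R)$ if their expectations are at most $m$ and $R$. It is \emph{adaptive} if each test vector $\phi_i$ may depend on the earlier observations.

For unstructured sparse signals, adaptivity improves the worst-case mean squared error by at most a logarithmic factor \cite{ACD}. Structure changes this picture. Let $x=D\alpha$, where the columns $d_v$ of $D$ are orthonormal and are indexed by the nodes of a rooted tree. Call $x$ \emph{$k$-tree-sparse} if the support of $\alpha$ is a rooted subtree with at most $k$ nodes. Such a signal can be sensed from the top down, by measuring the children of a node only when its coefficient is found to be large \cite{Panych,Deutsch}. Soni and Haupt \cite{SH11} showed that this finds the support when the nonzero coefficients exceed a constant times $\sqrt{(k/R)\log k}$, and that a second stage then gives squared error $O(k^2/R)$. The corresponding non-adaptive bound is $O(kn/R)$ \cite{SH11,Model}. They later proved their amplitude condition nearly optimal \cite{SH14}, and other structures are treated in \cite{KSS,CT}. All of these results take the dictionary as known.

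The second proposal of \cite{SH11}, called LASeR, is to learn the dictionary from training data, so that the same gain becomes available for signal classes with no known representation. LASeR applies alternating minimization to a nonconvex hierarchical objective \cite{Jenatton}, and its learning step is supported by experiments only. This leaves a basic question open: \emph{if some hierarchical dictionary makes a data source cheap to sense, can a comparably cheap procedure be learned efficiently from examples?}

Existing theory does not answer it. Provable dictionary recovery requires random or semi-random coefficient models \cite{SWW,BKS,AV}, while tree supports are nested and may be arbitrarily dependent. The closest distribution-free results are those of Hazan and Ma \cite{HM} and of Bhaskara and Tai \cite{BT}, who learn short codes that compete with the best dictionary. Their encoders read the whole signal, which is what a sensing procedure must avoid. Learned subsampling \cite{Bald} has generalization guarantees but is non-adaptive. Greedy adaptive designs based on the posterior covariance have been analyzed for Gaussian models \cite{BPX,SXP} and used with trained diffusion models \cite{EME}. They need a model of the signal distribution, which in our setting may involve exponentially many supports.

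Here we answer the question for the mean squared error. Following the comparative viewpoint of \cite{HM}, we learn the sensing procedure directly and never estimate the dictionary. The key observation is that the rule ``measure a child when its parent is large'' can be relaxed to a \emph{linear} map from $\hx\hx^T$, where $\hx$ is the current estimate, to the design of the next measurements. The maps arising from all dictionaries and trees lie in one simple convex set. Optimizing over this set is an eigenvalue problem that generalizes principal component analysis (PCA).

Section~\ref{sec:results} defines the benchmark and states the main results, and Section~\ref{sec:learn} describes the learning algorithm. Section~\ref{sec:images} applies the results to images. Limitations are discussed in Section~\ref{sec:disc}, and all proofs are in Section~\ref{sec:proof}. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\ip{M}{M'}=\tr(M^TM')$, and $C$ is a constant whose value may change from line to line. It is absolute except in the results on images.

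\section{Adaptive CS Without a Known Dictionary}\label{sec:results}

Let $x$ be drawn from an unknown distribution $\cP$ on the unit ball of $\mathbb{R}^n$. The learner receives independent training samples from $\cP$. The procedure it returns is then applied to a fresh signal, which it can access only through \eqref{eq:model}.

We compete with ideal top-down sensing, in a form that allows several atoms per node. A \emph{hierarchy} $\cH$ consists of the following.
\begin{itemize}
\item A rooted forest. The parent of $v$ is denoted by $v^-$.
\item For each node, a threshold $\tau_v>0$ and orthogonal projectors $P_v\preceq Q_v$, with $b_v=\operatorname{rank}Q_v\ge1$. The range of $P_v$ is spanned by the atoms at $v$, and $Q_v$ is the window on which significance is tested. The \emph{trigger} of $v$ is $s_v(x)=\|Q_{v^-}x\|/\tau_{v^-}$, with $s_v\equiv1$ at the roots.
\item A random set $V$ of visited nodes, which may depend on $x$ in any way. We require that every non-root $v\in V$ has $v^-\in V$ and $s_v(x)\ge1$, and that $P_uP_v=0$ for distinct $u,v\in V$.
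\end{itemize}
The noise-free procedure of \cite{SH11} is the case $P_v=Q_v=d_vd_v^T$, with $V$ as large as possible. We say that $\cH$ has \emph{size} $(p,K)$ if it has at most $p$ nodes, each with at most $K$ children, and
\[
b_v\le K,\qquad \tau_v\ge1/K,\qquad \textstyle\sum_vQ_v\preceq KI .
\]
The size affects only the cost of training and computation.

Write $P_V=\sum_{v\in V}P_v$, and let $\mathcal{E}_v$ be the sum of $\|P_ux\|^2$ over the nodes $u\in V$ strictly below $v$. Put
\[
a_v=\Big(\|P_vx\|+\frac{\mathcal{E}_v}{\|Q_vx\|}\Big)\mathbf{1}\{v\in V\},
\]
where $0/0=0$. The \emph{error} and \emph{complexity} of $\cH$ are
\begin{equation}\label{eq:A}
\err(\cH)=\E\|x-P_Vx\|^2,\qquad
A(\cH)=\sum_v\sqrt{b_v\,\E s_v(x)^2\,\E a_v^2}.
\end{equation}
The complexity is a hierarchical analogue of the $\ell_1$ norm. For example, suppose that each $|\alpha_v|$ is zero or comparable to $\tau_v$, that $\mathcal{E}_v=O(\alpha_v^2)$, and that the root, and each child of an active node, is active with probability bounded below. Taking $V$ to be the support gives $A(\cH)\asymp\E\|\alpha\|_1$.

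Our main result is the following.

\begin{theorem}\label{thm:main}\emph{
There is an algorithm that, given $m,p\ge1$, $K\ge2$, $R>0$, $\epsilon,\delta\in(0,1/2)$, and
\[
q=p\cdot\operatorname{poly}(K,m,1/\epsilon)\,\log(n/\delta)
\]
samples from any distribution $\cP$ on the unit ball, runs in time $\operatorname{poly}(n,q)$ and returns a polynomial-time adaptive sensing procedure. With probability at least $1-\delta$ over training, the procedure has budget $(m,R)$ and its estimate satisfies
\begin{equation}\label{eq:oracle}
\E\|\hx-x\|^2\le\inf_{\cH}\Big\{\err(\cH)+C\,\frac{A(\cH)^2}{m}\Big\}+\frac{m^2}{R}+\epsilon ,
\end{equation}
where the infimum is over all hierarchies of size $(p,K)$.}
\end{theorem}

Neither $n$ nor $p$ appears explicitly in \eqref{eq:oracle}. If $A(\cH)\le A$ and $A^2R\ge1$, the choice $m=(A^2R)^{1/3}$ makes the excess error $O((A^4/R)^{1/3})+\epsilon$. This order cannot be improved, even by a procedure that knows $\cP$ and has unlimited computation (Section~\ref{sec:lower}). In this minimax sense, not knowing the dictionary costs only a constant factor.

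We next specialize to the signal model of \cite{SH11}, with an added bound on the dynamic range. Call $\cP$ \emph{$(k,\kappa)$-tree-sparse} if there are an $n\times p$ orthonormal dictionary $D$ and a tree with $h$ levels and at most $d$ children per node such that, almost surely, $x=D\alpha$ is $k$-tree-sparse with support $\cS$ and
\[
\mu\le|\alpha_v|\le\kappa\mu\qquad(v\in\cS).
\]
The joint law of the supports, signs and amplitudes is arbitrary. The learner is told the numerical parameters, but neither $D$ nor the tree. We choose units so that $k\kappa^2\mu^2=1$, which puts $x$ in the unit ball.

One more parameter records how evenly the support spreads over the branches. Suppose that $n_v\le k$ are numbers such that, with probability at least $1-\epsilon$, the subtree rooted at each $v$ contains at most $n_v$ nodes of $\cS$. We call $\bar k\in[k,k(dk+1)]$ a \emph{load} if
\begin{equation}\label{eq:load}
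\sum_v n_v\Pr(v^-\in\cS)\le\bar k ,
\end{equation}
where the probability is read as $1$ at the root. Taking $n_v=k$ shows that $k(dk+1)$ is a load for every $\cP$. Call $\cP$ \emph{balanced} if one can take $n_v=O(k/k_{j-1})$ on each level $j$, where $k_{j-1}$ is the expected number of support nodes on the level above. Then there is a load $\bar k=O(dhk)$.

\begin{corollary}\label{cor:tree}\emph{
Let $\cP$ be $(k,\kappa)$-tree-sparse with load $\bar k$. In polynomial time, and with probability at least $1-\delta$, one can learn a procedure with $\E\|\hx-x\|^2\le C\epsilon$ and budget
\[
m=\frac{\kappa^4h\bar k}{\epsilon},\qquad R=\frac{\kappa^6h^2\bar k^2}{\epsilon^3k\mu^2}.
\]}
\end{corollary}

Fix $\kappa$, $d$ and $\epsilon$. For balanced distributions, the corollary needs only
\[
\mu\ \gtrsim\ h^2\sqrt{k/R},
\]
and $h=O(\log p)$ for the trees of \cite{SH11}. This is within a polylogarithmic factor of the amplitude required there with a known dictionary. For all other distributions the energy is still $\operatorname{poly}(k,h)/\mu^2$. In contrast, non-adaptive designs can require energy of order $p/\mu^2$ even for a balanced and known $\cP$ (Section~\ref{sec:lower}).

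More training gives the fast rate $k^2/R$.

\begin{theorem}\label{thm:fast}\emph{
Let $\cP$ be $(k,\kappa)$-tree-sparse, let $\epsilon,\delta\in(0,1/2)$, and put $\ell=\lceil\log_2(1/\epsilon)\rceil$. With $\operatorname{poly}(n,\log(1/\delta))\,(4k)^{O(\kappa^2\ell)}$ samples and time, and with probability at least $1-\delta$, one can learn a procedure of expected energy at most $R$ with either of the following guarantees.
\begin{itemize}
\item[(a)] If $\bar k$ is a load, it takes at most $m=C\kappa^4\bar k\ell^2$ measurements on average, and $\E\|\hx-x\|^2\le C\epsilon+m^2/R$.
\item[(b)] If $\epsilon\le\mu^2$ and $R\ge C\kappa^8d^2k^4\ell^5/\mu^2$, then, whatever the load,
\[
\E\|\hx-x\|^2\le C\epsilon+C\kappa^4\ell^4\,\frac{k^2}{R}.
\]
\end{itemize}}
\end{theorem}

Take $\epsilon=1/R$ and fix $\kappa$ and $d$. Up to logarithms and a factor $h^2$, part (a) matches the error of \cite[Corollary 1]{SH11} for balanced distributions. Up to logarithms, part (b) matches it for \emph{every} distribution, above an energy threshold that does not depend on $n$. The training cost is a fixed polynomial in $n$ times $R^{O(\log 2k)}$.

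\section{Learning Adaptive Sensing Procedures}\label{sec:learn}

The learned procedure keeps an estimate $\hx$ in the unit ball, starting from $\hx=0$, and runs for rounds $t=0,\dots,T-1$. Write
\[
r=x-\hx,\qquad z=(1,\hx)/\sqrt2,\qquad \beta=\sqrt{R/m}.
\]
Round $t$ is specified by a matrix $0\preceq J\preceq I$ on $\mathbb{R}^n\otimes\mathbb{R}^{n+1}$, an orthogonal projector $W$ on $\mathbb{R}^n$, and a step size $\gamma_t$. It performs one of three actions, chosen uniformly at random.
\begin{itemize}
\item \emph{Measure.} Form the $n\times n$ matrix $M=(I\otimes z)^TJ(I\otimes z)$, which satisfies $0\preceq M\preceq I$. Select each vector $u$ of an orthonormal eigenbasis of $M$ with probability equal to its eigenvalue. For each selected $u$, observe $y=\beta u^Tx+w$ and set the component of $\hx$ along $u$ to $y/\beta$. Then project $\hx$ onto the unit ball.
\item \emph{Prune.} Replace $\hx$ by $(I-W)\hx$.
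\item \emph{Shrink.} Replace $\hx$ by $(1-\gamma_t)\hx$.
\end{itemize}

The rounds are trained in order, as in forward training for imitation learning \cite{RB}. To train round $t$, run the earlier rounds with simulated noise on $N$ fresh training signals. This gives empirical versions of the moment matrices
\[
G=\E(r\otimes z)(r\otimes z)^T,\quad Z=\E zz^T,\quad X=\E xx^T,\quad Y=\E\hx\hx^T .
\]
For such a matrix $\Sigma$ with empirical version $\hat\Sigma$, put $\underline\Sigma=\hat\Sigma/2-\lambda I$ and $\overline\Sigma=2\hat\Sigma+\lambda I$. Let $W$ project onto the positive eigenspace of $\underline Y-4\overline X$, and let
\begin{equation}\label{eq:sdp}
J\in\arg\max\big\{\ip{J}{\underline G}\;:\;0\preceq J\preceq I,\ \ip{J}{I\otimes\overline Z}\le m/T\big\}.
\end{equation}
The parameters $T,N,\lambda,\gamma_t$ are fixed in the proofs. It suffices to solve the semidefinite program \eqref{eq:sdp} to additive accuracy $\epsilon/T$. This adds at most $\epsilon$ to the final bounds, so we treat the solution as exact.

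The program \eqref{eq:sdp} has the form of Helstrom's quantum Neyman--Pearson test \cite{Helstrom}, and $J$ is the Choi matrix \cite{Choi} of the map $zz^T\mapsto M$. For some $\theta\ge0$, the solution is the projector onto the positive eigenspace of $\underline G-\theta I\otimes\overline Z$, plus an operator on the kernel. When $\hx=0$ this is regularized PCA. In later rounds the feasible set contains a multiple of the rule
\[
M=\sum_v\omega_v\,s_v(\hx)^2\,Q_v
\]
for every hierarchy and all weights $\omega_v\ge0$. Pruning keeps spurious components of $\hx$ from making this rule expensive. Shrinking plays the same role as in the relaxed greedy algorithm \cite{BCDD}.

For Theorem~\ref{thm:fast} we replace \emph{Shrink} by a step of polynomial kernel regression. Kernels were used in a similar way to approximate an unknown threshold function in \cite{SSS}. Let $j=\lceil2\kappa^2\ell\rceil$ and $\zeta=((1,\hx)/\sqrt2)^{\otimes(4j+1)}$, and let $\hat F$ be the empirical version of $F=\E r\zeta^T$.
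\begin{itemize}
\item \emph{Correct.} Replace $\hx$ by the projection of $\hx+\hat F\zeta$ onto the unit ball.
\end{itemize}
The vector $\hat F\zeta$ is computed from $N$ inner products in $\mathbb{R}^{n+1}$, so the tensor $\zeta$ is never formed.

\section{Results for Images}\label{sec:images}

Images were the motivating application in \cite{SH11}, where LASeR was compared experimentally with PCA and with random projections. Theorem~\ref{thm:main} lets us make a comparison of this kind analytically.

Fix a dimension $\nu\ge2$ and an integer $L\ge1$. A \emph{cube of level $j$} is a closed dyadic subcube of $[0,1]^\nu$ of side $2^{-j}$. For such a cube $v$, let $v^*$ be the union of the level $j$ cubes that touch it, including $v$. An \emph{$L$-regular image} is a function $f:[0,1]^\nu\to[0,1]$, together with an edge set $\Gamma$, such that for all $j\ge0$:
\begin{itemize}
\item[(i)] at most $L2^{j(\nu-1)}$ cubes of level $j$ meet $\Gamma$;
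\item[(ii)] $f$ is $L$-Lipschitz on every box disjoint from $\Gamma$;
\item[(iii)] if a cube $v$ of level $j$ meets $\Gamma$, then $v^*$ contains two cubes of level $j+L$ on which the means of $f$ differ by at least $1/L$.
\end{itemize}
The last condition says that edges have visible contrast. The signal $x$ is the $L^2$ projection of $f$ onto a dyadic grid of $n$ pixels. It is presented in a fixed orthonormal basis that is \emph{unknown to the learner}, who therefore has no access to pixels, neighborhoods or wavelets.

\begin{corollary}\label{cor:images}\emph{
There are $c,C>0$, depending only on $\nu$ and $L$, such that the following holds for $2\le R\le cn^{2-1/\nu}$. For every distribution of $L$-regular images, the algorithm of Theorem~\ref{thm:main}, given $\operatorname{poly}(R)\log(n/\delta)$ samples, returns with probability at least $1-\delta$ a procedure with expected energy at most $R$ and
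\[
\E\|\hx-x\|^2\le
\begin{cases}
C R^{-1/3}\log^{4/3}R,&\nu=2,\\
C R^{-1/(2\nu-1)},&\nu\ge3.
\end{cases}
\]
Conversely, let $L\ge4\nu3^{\nu-1}$. There is a distribution of $L$-regular images on which every procedure of expected energy at most $R$ has error at least $cR^{-1/(2\nu-1)}$. There is also one on which every such non-adaptive procedure has error at least $cR^{-1/(2\nu)}$.}
\end{corollary}

Both lower bounds allow full knowledge of the distribution and any reconstruction method. The second therefore covers PCA, the Lasso, model-based CS and every learned fixed design. Gains from adaptivity for piecewise constant functions were shown earlier for point samples with known geometry \cite{CWN}.

\section{Discussion/Conclusion}\label{sec:disc}

We have shown that the gains of hierarchical adaptive sensing can be learned from examples, without a generative model and without solving a dictionary learning problem. For piecewise smooth images, polynomial-time training gives the minimax rate up to a logarithmic factor in the plane, and up to a constant in higher dimensions.

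The results have several limitations. The output is a sensing procedure rather than a dictionary, and the guarantees concern squared error rather than support recovery. Errors and budgets are averages over the signal distribution. The polynomials in the training cost are large, and we have not tested the method numerically.

Three questions remain open. The first is whether the load $\bar k$ can always be replaced by $k$, up to logarithms. Our bounds lose a polynomial factor when rarely active nodes lead to large active subtrees. The second is whether the rate in Theorem~\ref{thm:fast} can be reached with polynomial training. The third is whether the dependence on the dynamic range $\kappa$, which is absent when the dictionary is known, is necessary.

\section{Proofs of Main Results}\label{sec:proof}

We begin with two lemmas. The first says that an estimate which captures less energy than the hierarchy must have residual at nodes that the estimate itself triggers.

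\begin{lemma}\label{lem:frontier}\emph{
For every hierarchy, every realization of $(x,V)$, and every $\hx\in\mathbb{R}^n$, with $r=x-\hx$,
\[
\|x\|^2-\|\hx\|^2\le\|x-P_Vx\|^2+4\sum_va_v\,s_v(\hx)\,\|Q_vr\| .
\]}
\end{lemma}

\begin{IEEEproof}
Let $U$ be the set of $v\in V$ such that $s_u(\hx)\ge1/2$ for $u=v$ and for every ancestor $u$ of $v$. It contains all roots in $V$. Let $\partial U$ be the set of nodes of $U$ with a child in $V\setminus U$. Every node of $V\setminus U$ lies strictly below a node of $\partial U$.

If $v\in\partial U$, the trigger of such a child is at least $1$ at $x$ and less than $1/2$ at $\hx$. Thus $\|Q_v\hx\|<\tau_v/2\le\|Q_vx\|/2$, which gives $\|Q_vr\|\ge\|Q_vx\|/2$. Hence
\[
\sum_{u\in V\setminus U}\|P_ux\|^2\le\sum_{v\in\partial U}\mathcal{E}_v\le2\sum_{v\in\partial U}\frac{\mathcal{E}_v}{\|Q_vx\|}\|Q_vr\| .
\]
For every $v$ we also have $\|P_vx\|^2-\|P_v\hx\|^2\le2\|P_vx\|\|Q_vr\|$. The projectors $P_v$, $v\in V$, are mutually orthogonal, so
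\begin{align*}
\|x\|^2-\|\hx\|^2
&\le\|x-P_Vx\|^2+\sum_{u\in V\setminus U}\|P_ux\|^2+\sum_{v\in U}\big(\|P_vx\|^2-\|P_v\hx\|^2\big)\\
&\le\|x-P_Vx\|^2+2\sum_{v\in U}a_v\|Q_vr\| .
\end{align*}
Finally, $1\le2s_v(\hx)$ for $v\in U$.
\end{IEEEproof}

To control sampling error we use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp} in the following form. If independent positive semidefinite $n'\times n'$ matrices of norm at most $b$ have expected sum $I$, then their sum lies between $I/2$ and $2I$ except with probability at most $2n'e^{-1/(8b)}$.

Condition on the earlier training batches. Each of $G,Z,X,Y$ has the form $\Sigma=\E\xi\xi^T$ with $\|\xi\|\le2$, and the current batch provides $N$ independent copies of $\xi$. For $\lambda\le1$, apply the bound to the matrices
\[
N^{-1}(\Sigma+\lambda I)^{-1/2}(\xi_i\xi_i^T+\lambda I)(\Sigma+\lambda I)^{-1/2},
\]
whose norms are at most $5/(\lambda N)$. This gives $\frac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq2(\Sigma+\lambda I)$, and so
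\begin{equation}\label{eq:sandwich}
\tfrac14\Sigma-2\lambda I\preceq\underline\Sigma\preceq\Sigma\preceq\overline\Sigma\preceq4\Sigma+3\lambda I .
\end{equation}
With $N\ge C\lambda^{-1}\log(nT/\delta)$, this holds for all four matrices in all rounds with probability at least $1-\delta$. We work on this event. From now on, expectations are over a fresh signal, the noise, and the randomness of the procedure.

\begin{lemma}\label{lem:round}\emph{
Let $e=\E\|r\|^2$ at the start of a round.
\begin{itemize}
\item[(a)] The Measure action takes at most $m/T$ measurements on average, and leaves error at most $e-g+m^2/(RT)$, where $g\ge0$. Moreover,
\[
g\ge\tfrac14\ip{J'}{G}-2\lambda\tr J'
\]
whenever $0\preceq J'\preceq I$ and $4\ip{J'}{I\otimes Z}+3\lambda\tr J'\le m/T$.
\item[(b)] The Prune action leaves error at most $e-\pi/2$, where $\pi\ge0$. Moreover, for every $H\succeq0$,
\[
\ip{H}{Y}\le64\ip{H}{X}+56\lambda\tr H+4\pi\|H\| .
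\]
\end{itemize}}
\end{lemma}

\begin{IEEEproof}
(a) Given $(x,\hx)$, the expected number of measurements is $\tr M=\ip{J}{I\otimes zz^T}$. Its mean is at most $m/T$ by \eqref{eq:sdp} and \eqref{eq:sandwich}. The conditional expected error before projection is
\[
\|r\|^2-r^TMr+\beta^{-2}\tr M ,
\]
and projection onto the unit ball cannot increase it. Take $g=\E r^TMr=\ip{J}{G}\ge0$. By \eqref{eq:sandwich}, the matrix $J'$ is feasible in \eqref{eq:sdp}, so
\[
g\ge\ip{J}{\underline G}\ge\ip{J'}{\underline G}\ge\tfrac14\ip{J'}{G}-2\lambda\tr J' .
\]

(b) Let $\pi$ be the sum of the positive eigenvalues of $\underline Y-4\overline X$. Pruning changes the squared error by
\[
2\ip{Wx}{W\hx}-\|W\hx\|^2\le2\|Wx\|^2-\tfrac12\|W\hx\|^2 .
\]
The mean of the right side is $-\frac12\ip{W}{Y-4X}\le-\pi/2$. For $H\succeq0$, \eqref{eq:sandwich} gives
\[
\ip{H}{\tfrac14Y-16X-14\lambda I}\le\ip{H}{\underline Y-4\overline X}\le\pi\|H\| ,
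\]
which rearranges to the claim.
\end{IEEEproof}

Each measurement has energy $R/m$, so part (a) shows that the procedure has budget $(m,R)$.

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to prove \eqref{eq:oracle} with $C\epsilon$ in place of $\epsilon$. Set
\[
t_0=\Big\lceil\frac{768K^6}{\epsilon}\Big\rceil,\quad
T=\Big\lceil\frac{mt_0}{\epsilon}\Big\rceil,\quad
\gamma_t=\frac{6}{t+t_0},\quad
\lambda=\frac{\epsilon^2}{1000\,mK^5p}.
\]
The number of samples is $NT=O(pK^{11}m^2\epsilon^{-4}\log(nT/\delta))$. Fix a hierarchy of size $(p,K)$, and write $A=A(\cH)$ and $\err=\err(\cH)$.

\emph{The comparison design.} If $\mathcal{E}_v>0$, then $\|Q_vx\|\ge\tau_v\ge1/K$. Since $\mathcal{E}_v\le1$ and $s_v(x)\ge1$ on $V$, it follows that $a_v\le2Ks_v(x)$. Omit the nodes with $\E a_v^2=0$ from the sums below, and put
\[
\omega_v=\Big(\frac{\E a_v^2}{b_v\E s_v(x)^2}\Big)^{1/2}\le2K .
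\]
Then
\begin{equation}\label{eq:weights}
\sum_v\omega_vb_v\E s_v(x)^2=\sum_v\frac{\E a_v^2}{\omega_v}=A .
\end{equation}
We have $s_v(\hx)^2=z^TH_vz$, where $H_v=2(1\oplus0)$ at a root and $H_v=2(0\oplus Q_{v^-})/\tau_{v^-}^2$ otherwise. In both cases $\|H_v\|\le2K^2$ and $\tr H_v\le2K^3$. Define
\[
J^*=\sum_v\omega_v\,Q_v\otimes H_v\succeq0 .
\]
It satisfies $\|J^*\|\le4K^4$ and $\tr J^*\le4K^5p$.

Fix a round $t$, write $\gamma=\gamma_t$, and put $\Delta=\E\|x\|^2-\E\|\hx\|^2-\err\le1$. Since $\ip{J^*}{G}=\sum_v\omega_v\E[s_v(\hx)^2\|Q_vr\|^2]$, Lemma~\ref{lem:frontier}, the Cauchy--Schwarz inequality and \eqref{eq:weights} give
\begin{equation}\label{eq:Delta}
\Delta\le4\sqrt{A\ip{J^*}{G}} .
\end{equation}

\emph{Progress in one round.} Let $\rho=m/(T(256A+\epsilon))$. We claim that
\begin{equation}\label{eq:claim}
\gamma\Delta-g-\frac{\pi}{2}\le\frac{16\gamma^2A}{\rho}+\frac{\epsilon}{T}.
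\end{equation}
If $\pi\ge2\gamma$, the left side is at most zero. Suppose that $\pi<2\gamma$, and apply Lemma~\ref{lem:round}(b) to
\[
H=\sum_{v\text{ not a root}}\omega_vb_v\,Q_{v^-}/\tau_{v^-}^2 ,
\]
which has $\|H\|\le2K^6$ and $\tr H\le2K^5p$. The triggers of the roots are the same at $x$ and $\hx$, so \eqref{eq:weights} yields
\[
\ip{J^*}{I\otimes Z}=\sum_v\omega_vb_v\E s_v(\hx)^2\le64A+112\lambda K^5p+16\gamma K^6 .
\]
Consequently
\[
4\ip{J^*}{I\otimes Z}+3\lambda\tr J^*\le256A+460\lambda K^5p+64\gamma K^6\le256A+\epsilon .
\]
Also $\rho\le m/(\epsilon T)\le1/t_0$, so $\rho J^*\preceq I$ and $2\lambda\rho\tr J^*\le\epsilon/T$. Lemma~\ref{lem:round}(a), with $J'=\rho J^*$, now gives $g\ge\frac\rho4\ip{J^*}{G}-\epsilon/T$. The claim follows from \eqref{eq:Delta}, because $4\gamma\sqrt{Ay}-\rho y/4\le16\gamma^2A/\rho$ for all $y\ge0$.

\emph{The recursion.} Let $u_t$ be the value of $\E\|r\|^2-\err$ at the start of round $t$. The identity
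\[
\|x-(1-\gamma)\hx\|^2=\|r\|^2+\gamma\big(\|x\|^2-\|\hx\|^2-\|r\|^2\big)+\gamma^2\|\hx\|^2
\]
shows that Shrink changes the mean error by at most $\gamma(\Delta-u_t)+\gamma^2$. Average the three actions and use \eqref{eq:claim}. With $i=t+t_0$, we obtain
\[
u_{t+1}\le\Big(1-\frac2i\Big)u_t+\frac{12(1+16A/\rho)}{i^2}+\frac{m^2/R+\epsilon}{T}.
\]
Multiply by $i(i-1)$ and sum over $t$. The terms in $u_t$ telescope. The last multiplier is the largest and is at least $T^2$, and $u_0\le1$. Therefore
\[
u_T\le\frac{t_0^2}{T^2}+\frac{12}{T}+\frac{192A(256A+\epsilon)}{m}+\frac{m^2}{R}+\epsilon
\le C\frac{A^2}{m}+\frac{m^2}{R}+C\epsilon .
\]
Neither the algorithm nor the event \eqref{eq:sandwich} depends on $\cH$, so we may take the infimum. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:tree}}

Take $P_v=Q_v=d_vd_v^T$ and $\tau_v=\mu$, with $K=\max\{2,d,\kappa\sqrt k\}$. Let $V=\cS$ when all the bounds $n_v$ hold, and $V=\emptyset$ otherwise. Then $\err\le\epsilon$.

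Let $V_v$ be the part of $V$ in the subtree rooted at $v$. We have $|V_v|\le n_v$ and $\sum_v|V_v|\le hk$. Also $a_v\le\kappa^2\mu|V_v|$ and $\E s_v(x)^2\le\kappa^2\Pr(v^-\in\cS)$. By Cauchy--Schwarz,
\[
A\le\kappa^3\mu\sum_v\sqrt{n_v\Pr(v^-\in\cS)\,\E|V_v|}\le\kappa^3\mu\sqrt{\bar k\,hk}=\kappa^2\sqrt{h\bar k}.
\]
The stated budget has $A^2/m\le\epsilon$ and $m^2/R=\epsilon$, so Theorem~\ref{thm:main} applies. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:fast}}

We use the actions Measure, Prune and Correct. Extend the columns of $D$ to an orthonormal basis $\{d_v\}$ of $\mathbb{R}^n$, and write $\alpha_v,\hat\alpha_v,r_v$ for the coordinates of $x,\hx,r$.

\emph{A scalar inequality.} Let $\chi(y)=(1-ky^2)^{2j}$ and $\psi(y)=y\chi(y)$. If $a=0$ or $\mu\le|a|\le\kappa\mu$, then for all real $y$,
\begin{equation}\label{eq:scalar}
(a-y)^2\le\psi(y)(y-a)+2jk\,y^2(a-y)^2+\epsilon a^2+3a^2\mathbf{1}\{|y|<\mu/2\}.
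\end{equation}
To see this, recall that $k=(\kappa\mu)^{-2}$ and $j\ge2\kappa^2\ell$, and consider three cases.
\begin{itemize}
\item If $a=0$, use $\chi(y)\ge1-2jky^2$, which holds by convexity of even powers.
\item If $a\ne0$ and $|y|\ge\mu/2$, then $2jky^2\ge1$. The term $\chi(y)y(y-a)$ is negative only when $y$ lies between $0$ and $a$. In that case $y(y-a)\ge-a^2/4$ and $\chi(y)\le e^{-j/(2\kappa^2)}\le\epsilon$.
\item If $a\ne0$ and $|y|<\mu/2$, then $(a-y)^2\le9a^2/4$ and $\psi(y)(y-a)\ge-a^2/4$.
\end{itemize}

The factorization $\psi(y)=y(1-\sqrt ky)^{2j}(1+\sqrt ky)^{2j}$ expresses $\psi(\hat\alpha_v)$ as a product of $4j+1$ linear forms in $(1,\hx)/\sqrt2$, each with squared norm at most $4k$. Hence $\sum_v\psi(\hat\alpha_v)d_v=\Theta\zeta$ for a fixed matrix with $\|\Theta\|_F^2\le n(4k)^{4j+1}$. Sum \eqref{eq:scalar} over the coordinates and take expectations. At the start of every round, $e=\E\|r\|^2$ satisfies
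\begin{equation}\label{eq:miss}
e\le\|\Theta\|_F\|F\|_F+2jk\sum_v\E\hat\alpha_v^2r_v^2+\epsilon+3e_{\rm miss},
\end{equation}
where $e_{\rm miss}=\E\sum_v\alpha_v^2\mathbf{1}\{|\hat\alpha_v|<\mu/2\}$. Call $v\in\cS$ \emph{missed} if $|\hat\alpha_v|<\mu/2$.

The next lemma turns a bound of this kind into geometric convergence. It allows side information: $z$ may be $(\xi,\hx)/\sqrt2$, where $\|\xi\|\le1$ and $\xi$ is produced by a previously trained sensing stage. Lemma~\ref{lem:round} is unaffected, since it uses only $\|z\|\le1$.

\begin{lemma}\label{lem:geom}\emph{
Suppose that there are known numbers $c,\Lambda\ge1$ and a matrix $J^*\succeq0$ with $\tr J^*\le\Lambda$ such that, in every round,
\begin{equation}\label{eq:hyp}
e\le\sqrt\Lambda\,\|F\|_F+\ip{J^*}{G}+4\epsilon,\qquad
\ip{J^*}{I\otimes Z}\le c+\Lambda(\lambda+\pi).
\end{equation}
Take $m=180c\ell$, $\lambda=\epsilon/\Lambda$ and $T=\lceil12\ell\Lambda/\epsilon\rceil$. Then, with $N=\operatorname{poly}(\Lambda/\epsilon)\log(n\dim(z)/\delta)$ and with probability at least $1-\delta$, the final error is at most $15\epsilon+m^2/R$.}
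\end{lemma}

\begin{IEEEproof}
Since $\|\zeta\|\le1$, Correct leaves error at most
\[
e-2\ip{\hat F}{F}+\|\hat F\|_F^2=e-\|F\|_F^2+\|\hat F-F\|_F^2 .
\]
The variable $\|\hat F-F\|_F$ has mean at most $2/\sqrt N$, and one sample changes it by at most $4/N$. By the bounded differences inequality, we may choose $N$ as stated so that $\|\hat F-F\|_F^2\le\epsilon/T$ and \eqref{eq:sandwich} hold in every round.

Put $\rho=12\ell/T=m/(15cT)\le\epsilon/\Lambda$. We claim that
\begin{equation}\label{eq:gain}
g+\frac\pi2+\|F\|_F^2\ge\frac\rho4(e-13\epsilon).
\end{equation}
If $\pi>1/\Lambda$, this holds because $e\le4$ and $\rho\le\pi/2$. Otherwise
\[
4\ip{J^*}{I\otimes Z}+3\lambda\tr J^*\le4c+11\le15c .
\]
Lemma~\ref{lem:round}(a) then applies to $\rho J^*$ and gives $g\ge\frac\rho4(\ip{J^*}{G}-8\epsilon)$. In addition,
\[
\sqrt\Lambda\|F\|_F\le\epsilon+\frac{\Lambda}{4\epsilon}\|F\|_F^2\le\epsilon+\frac4\rho\|F\|_F^2 .
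\]
Substituting these two bounds into \eqref{eq:hyp} proves \eqref{eq:gain}.

Averaging the three actions, the errors $e_t$ satisfy
\[
e_{t+1}-13\epsilon\le\Big(1-\frac\ell T\Big)(e_t-13\epsilon)+\frac{m^2/R+\epsilon}{T}.
\]
The result follows from $e_0\le1$ and $(1-\ell/T)^T\le\epsilon$.
\end{IEEEproof}

\emph{Part (a).} Take $\xi=1$, and use the triggers from the proof of Corollary~\ref{cor:tree}. Every missed node lies in the subtree of a missed node $v$ with no missed ancestor. For this $v$ we have $s_v(\hx)\ge1/2$ and $|r_v|\ge\mu/2$. Outside an event of probability $\epsilon$, the subtree of each $v$ carries energy at most $n_v\kappa^2\mu^2$. Therefore, summing over the nodes of the tree,
\[
e_{\rm miss}\le\epsilon+16\kappa^2\sum_vn_v\,\E s_v(\hx)^2r_v^2 .
\]
By \eqref{eq:miss}, the first condition in \eqref{eq:hyp} holds for any $\Lambda\ge\|\Theta\|_F^2$, with
\[
J^*=4jk\sum_vd_vd_v^T\otimes(0\oplus d_vd_v^T)+48\kappa^2\sum_vn_v\,d_vd_v^T\otimes H_v .
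\]
Its cost is $\ip{J^*}{I\otimes Z}=2jk\E\|\hx\|^2+48\kappa^2\sum_vn_v\E s_v(\hx)^2$. Apply Lemma~\ref{lem:round}(b) to
\[
H=48\kappa^2\mu^{-2}\sum_{v\text{ not the root}}n_v\,d_{v^-}d_{v^-}^T
\]
and use \eqref{eq:load}. This bounds the cost by $2jk+3072\kappa^4\bar k+56(\lambda+\pi)\tr H$. The traces of $H$ and $J^*$ are bounded by a fixed polynomial in $n,k,\kappa,j$. So \eqref{eq:hyp} holds with $c=C\kappa^4\bar k\ell$ and $\Lambda=n(4k)^{Cj}$, and Lemma~\ref{lem:geom} proves (a).

\emph{Part (b), first stage.} We build a list $\hx^{(1)},\dots,\hx^{(\ell)}$ of points in the unit ball that, with probability at least $1-\epsilon$, contains a point within $\mu/2$ of $x$.

Apply part (a) with the universal load $k(dk+1)$, with accuracy a small constant times $\mu^2$, and with energy $R_1=32m_1^2/\mu^2$. Here $m_1=O(\kappa^4dk^2\ell^2)$ is its measurement budget, since $\epsilon\le\mu^2$. The resulting error is at most $\mu^2/16$. Abort the procedure and return $0$ if it tries to take more than $4m_1$ measurements. By two applications of Markov's inequality, it \emph{fails}, meaning that $\|\hx-x\|>\mu/2$, with probability at most $1/2$. Its energy is at most $4R_1$ on every signal.

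We now boost by filtering. Train the $i$th copy of this procedure on the law of $x$ conditioned on failure of the first $i-1$ copies, each run with independent noise. This law is again $(k,\kappa)$-tree-sparse, so each copy halves the probability that all copies fail.

Training samples for the $i$th copy are obtained by rejection, since failure can be checked on a training signal. If $q_1$ samples are needed, draw $C(q_1+\log(\ell/\delta))/\epsilon$ signals. If too few are accepted, stop and set the remaining entries of the list to $0$. By a Chernoff bound, the probability of ever stopping while the failure probability exceeds $\epsilon$ is at most $\delta/3$. Train each copy with confidence $1-\delta/(3\ell)$. The list then has the required property, and its energy is at most $4\ell R_1\le R/2$ by the hypothesis on $R$.

\emph{Part (b), second stage.} Start again from $\hx=0$, with side information $\xi=(\hx^{(1)},\dots,\hx^{(\ell)})/\sqrt\ell$. If the list contains a point within $\mu/2$ of $x$, then $\sum_i(d_v^T\hx^{(i)})^2\ge\mu^2/4$ for every $v\in\cS$. A missed node has $\alpha_v^2\le4r_v^2$. Thus \eqref{eq:miss} gives
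\[
e\le\|\Theta\|_F\|F\|_F+4\epsilon+\sum_v\E\Big[r_v^2\Big(2jk\,\hat\alpha_v^2+\frac{48}{\mu^2}\sum_i(d_v^T\hx^{(i)})^2\Big)\Big].
\]
The factor multiplying $r_v^2$ equals $z^TH'_vz$ for a fixed $H'_v\succeq0$. The last sum is therefore $\ip{J^*}{G}$ for $J^*=\sum_vd_vd_v^T\otimes H'_v$. All the estimates lie in the unit ball, so
\[
\ip{J^*}{I\otimes Z}\le2jk+48\ell/\mu^2\le C\kappa^2k\ell .
\]
Lemma~\ref{lem:geom} applies with $c=C\kappa^2k\ell$, $\Lambda=n(4k)^{Cj}$, energy $R/2$ and confidence $1-\delta/3$. It gives error at most $15\epsilon+C\kappa^4k^2\ell^4/R$. \hfill\IEEEQED

\subsection{Lower Bounds}\label{sec:lower}

The following is a form of Assouad's argument. Similar arguments for adaptive sensing appear in \cite{ACD}.

\begin{lemma}\label{lem:lower}\emph{
Let $B_1,\dots,B_{N_0}$ be disjoint sets of $k_0$ vectors from an orthonormal system, and let $x_1,\dots,x_{N_0}$ be fixed. Let $x=x_\iota+\eta\sum_{u\in B_\iota}\sigma_uu$, where $\iota$ and the signs $\sigma_u$ are independent and uniform. Every procedure of expected energy $R\le k_0/(4\eta^2)$ has error at least $k_0\eta^2/4$. For non-adaptive procedures, the same holds whenever $R\le N_0k_0/(4\eta^2)$.}
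\end{lemma}

\begin{IEEEproof}
Put $t_u=\sum_i(\phi_i^Tu)^2$. Condition on $\iota$ and on all signs except $\sigma_u$, for some $u\in B_\iota$. Let $\mathbb{P}_\pm$ be the two laws of the transcript, and let $\theta_u$ be their total variation distance. The chain rule gives $\mathrm{KL}(\mathbb{P}_\pm\|\mathbb{P}_\mp)=2\eta^2\E_\pm t_u$. By Pinsker's inequality in both directions, $\theta_u^2\le\eta^2(\E_+t_u+\E_-t_u)/2$. The conditional mean squared error along $u$ is at least $\eta^2(1-\theta_u)/2$.

Averaged over the conditioning and over $u\in B_\iota$, the quantity $\theta_u^2$ is at most $\eta^2k_0^{-1}\E\sum_{u\in B_\iota}t_u$. The last expectation is at most $R$. It is at most $R/N_0$ when the design is independent of $\iota$. In either case the average of $\theta_u$ is at most $1/2$.
\end{IEEEproof}

To see that the remainder in Theorem~\ref{thm:main} is optimal, take $N_0=1$, $x_1=0$ and $k_0\eta^2\le1$. The hierarchy of $k_0$ isolated roots has $\err=0$ and $A=k_0\eta$. At energy $R=k_0/(4\eta^2)$, every procedure has error at least $k_0\eta^2/4\ge(A^4/R)^{1/3}/7$.

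For the comparison after Corollary~\ref{cor:tree}, take a complete binary tree with $p$ nodes. Choose uniformly a node whose subtree has $k_0\ge h$ leaves, and let $\cS$ be that subtree together with its path to the root. Give the leaves independent random coefficients $\pm\mu$, and give the other nodes of $\cS$ the coefficient $\mu$. This distribution is balanced and has $k\le3k_0$. Since $N_0k_0\ge p/2$, every non-adaptive procedure with $R\le p/(8\mu^2)$ has error at least $k\mu^2/12$.

\subsection{Proof of Corollary~\ref{cor:images}}

Constants here depend on $\nu$ and $L$. An orthogonal change of coordinates maps hierarchies to hierarchies with the same size, error and complexity, so we may work with functions on $[0,1]^\nu$.

\emph{Upper bound.} Fix $j_*$ such that cubes of level $j_*+L$ are unions of pixels. The forest consists of the tree of all cubes of levels $0,\dots,j_*$, together with an isolated copy of each of these cubes. For a cube $v$ of level $j$, and for its copy, make the following choices.
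\begin{itemize}
\item $P_v$ projects onto the Haar wavelets of $v$.
\item $Q_v$ projects onto the mean-zero functions that are supported on $v^*$ and constant on cubes of level $j+L$.
\item $\tau_v=2^{-(j+L)\nu/2}/(2L)$.
\end{itemize}
At level $0$, add the constant functions to both ranges. Let $V$ contain the tree nodes that meet $\Gamma$ and the copies of the cubes that do not.

If $v$ meets $\Gamma$, pairing $x$ with the difference of the indicators of the two cubes in (iii) gives $\|Q_vx\|\ge\tau_v$. So this is a hierarchy, with $p,K\le C2^{\nu j_*}$. The operator $P_V$ averages over cubes of level $j_*+1$, and (i) and (ii) give $\err\le C2^{-j_*}$.

Consider the tree nodes of level $j$. At most $C2^{j(\nu-1)}$ of them lie in $V$. Each of these has $\|P_vx\|^2+\mathcal{E}_v\le2^{-j\nu}$, and hence $a_v\le C2^{-j\nu/2}$. Thus $\sum_va_v^2\le C2^{-j}$ on this level. Every trigger is at most $C$. By (ii), it is at most $C2^{-j}$ unless $(v^-)^*$ meets $\Gamma$, which happens for at most $C2^{j(\nu-1)}$ nodes. Thus $\sum_vs_v(x)^2\le C2^{j(\nu-1)}$. Since $b_v\le C$, Cauchy--Schwarz shows that these nodes contribute at most $C2^{j(\nu-2)/2}$ to $A$.

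By (ii), each of the $2^{j\nu}$ copies of level $j$ has $a_v\le C2^{-j}2^{-j\nu/2}$, so the copies obey the same bound. Therefore
\[
A\le C\sum_{j=0}^{j_*}2^{j(\nu-2)/2}.
\]
Put $m=2^{j_*(\nu-1)}$ if $\nu\ge3$, and $m=(j_*+1)^22^{j_*}$ if $\nu=2$. Then $A^2/m\le C2^{-j_*}$. Choose the largest $j_*$ with $m^22^{j_*}\le R$. The condition $R\le cn^{2-1/\nu}$ makes this choice compatible with the pixel grid. Theorem~\ref{thm:main} with $\epsilon=2^{-j_*-2}$ gives error at most $C2^{-j_*}$, which is the stated rate. All of $p,K,m,1/\epsilon$ are polynomial in $R$.

\emph{Lower bounds.} For $j_*\ge2$, choose uniformly one of the $N_0=2^{j_*-2}$ layers of level $j_*$ cubes whose last coordinate lies in $[1/4,1/2]$. Let $f$ equal $1$ below the layer and $0$ above it. On its $k_0=2^{j_*(\nu-1)}$ cubes, let $f$ take independent uniform values in $\{0,1\}$. Let $\Gamma$ be the set of points where cubes of the two values touch.

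This image is $L$-regular. Condition (ii) is immediate. For (i), note that $\Gamma$ lies in the faces of the cubes of the layer. It therefore meets at most $3\cdot2^{j(\nu-1)}$ cubes of level $j\le j_*$, and at most $4\nu3^{\nu-1}2^{j(\nu-1)}$ cubes of level $j>j_*$. For (iii), let $v$ meet $\Gamma$. If $j+L\ge j_*$, a point of $v\cap\Gamma$ lies in level $j+L$ cubes of both values. Otherwise $v^*$ contains one such cube wholly below the layer and one wholly above it.

Apply Lemma~\ref{lem:lower} with $\eta=2^{-j_*\nu/2}/2$. The error is at least $2^{-j_*}/16$ if $R\le2^{j_*(2\nu-1)}$, or if the procedure is non-adaptive and $R\le2^{2\nu j_*}/4$. In each case take the smallest admissible $j_*\ge2$. The bound on $R$ ensures that cubes of this level are unions of pixels, and both lower bounds follow. \hfill\IEEEQED

\end{document}
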